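# Payoff-Based Adaptive Strategies for Zero-Sum Stochastic Linear Quadratic Games: Nash Equilibrium and the Worst-Case Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a dynamic conflict can often measure the state and his own payoff, but not the input of his rival. We study the ergodic zero-sum linear-quadratic stochastic differential game under this information structure. The unknown game lies in a known compact set of games with positive definite weights, nondegenerate noise and a positive definite stabilizing Riccati solution. The opponent may prevent identification. Nevertheless, either player can secure the value against every opponent, with any prescribed probability less than one. His regret is $O(T^{\alpha}(\log T)^{1-\alpha})$ with $\alpha=(d+2)/(d+4)$, where $d$ is the number of his own input channels with unknown gain. For each $d\ge1$, a family of games with scalar state shows that this exponent cannot be lowered against an opponent who sees the learner's input. Restarted versions of the two strategies stabilize the system and form an almost sure Nash equilibrium with respect to all deviations under which $|x(t)|^2=o(t)$.

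## I. INTRODUCTION

Differential games describe dynamical systems driven by agents with conflicting aims. In the zero-sum linear-quadratic case with known coefficients, a Riccati equation gives the value and a pair of optimal feedback laws [2]. The force of this solution is that a player's guarantee does not require the other player to follow any prescribed rule. An adaptive theory should keep this property when the coefficients are unknown.

For a single controller, Duncan, Guo and Pasik-Duncan [3] attained the optimal ergodic cost by weighted least squares, regularization and diminishing excitation. Liu and Guo [1] carried this design over to zero-sum games, and asked what happens under asymmetric information. Their estimator uses the inputs of both players, and its consistency is proved when both add the prescribed excitation. A rival who hides his input and refuses to cooperate raises a different difficulty. By reacting to the state he changes the apparent state matrix, and by reacting to the learner's input he changes the apparent input matrix. Excitation then need not identify the system.

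Later work has treated neighboring problems. Wang, Sun and Malikopoulos [4] obtain $O(\sqrt T)$ regret in discrete time when both inputs are observed, both players follow the algorithm, and the data are persistently exciting. Chu, Gao and Zhang [5] allow hidden inputs. They prove convergence to equilibrium when all players use their scheme and the best-response map satisfies a contraction condition. Guarantees against an arbitrary hidden opponent are known for finite episodic Markov games. There Tian et al. [6] obtained the regret exponent $2/3$, and Liu, Luo, Ratliff and Zhang [7] recently reached the optimal exponent $1/2$.

In this paper a player observes only the state and the accumulated payoff. For compact classes of games with positive definite weights, noise covariance and stabilizing Riccati solution, we prove three results. First, each player can secure the value with high probability against every opponent, without an initial stabilizing feedback or a bound on the opponent's input. The regret exponent is $(d+2)/(d+4)$, where $d$ counts his own channels with unknown gain. It does not depend on the dimension of the state or of the opponent's input. Second, for every $d\ge1$ this exponent is the best possible in the worst case. Thus the square-root law of finite games fails, although the model has finitely many parameters. Third, restarted versions of the strategies form a stable almost sure Nash equilibrium, for deviations with $|x(t)|^2=o(t)$.

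The strategy estimates no coefficients. It tests dissipation inequalities and discards storage functions that fail. Its main device is a round trip: if two surviving storage functions disagree, the player follows one toward the origin and the other away from it. Their disagreement pays for a test whose margin is proportional to their distance. A bounded number of tests therefore suffices at each scale.

Elimination by observed performance is the principle of unfalsified control [8] and of value-function elimination [9]. Preferring the lower of several candidate values at each state also appears in [7]. Our choice of inputs is a deterministic variant of bandit learning with expert advice [10], [11], and the lower bound adapts the hidden-bump method for continuum-armed bandits [12].

Section II gives the design and the main results, and Section III proves the theorems. Section IV concludes. The lemmas are proved in the Appendix.

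## II. PROBLEM FORMULATION AND MAIN RESULTS

### A. Problem Formulation

Consider the system
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+D\,dw, \tag{1}$$
where $x\in\mathbb R^n$, $u_i\in\mathbb R^{m_i}$, and $w$ is a standard Wiener process. Put
$$\ell=x^{\mathsf T}Qx+u_1^{\mathsf T}R_1u_1-u_2^{\mathsf T}R_2u_2,\qquad y(t)=\int_0^t\ell\,ds. \tag{2}$$
Player 1 minimizes $J=\limsup_{T\to\infty}y(T)/T$, and Player 2 maximizes it. For $\theta=(A,B_1,B_2,D,Q,R_1,R_2)$, write
$$N=B_1R_1^{-1}B_1^{\mathsf T}-B_2R_2^{-1}B_2^{\mathsf T},\qquad \operatorname{Ric}(X)=A^{\mathsf T}X+XA+Q-XNX.$$
We make two assumptions.

**A1)** The matrices $Q,R_1,R_2,DD^{\mathsf T}$ are positive definite, and $\operatorname{Ric}(P)=0$ has a solution $P=P(\theta)>0$ for which $F=A-NP$ is stable.

**A2)** The unknown $\theta$ belongs to a known compact set $\Theta$ whose members all satisfy A1).

The stabilizing solution is unique, and is continuous in $\theta$ by the implicit function theorem. The value of the known game and the regret of Player 1 are
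$$J^*=\operatorname{tr}(D^{\mathsf T}PD),\qquad \operatorname{Reg}(T)=y(T)-TJ^*.$$
The regret of Player 2 is $-\operatorname{Reg}(T)$. Let $d_i$ be the number of rows of $M_i(\theta)=\frac12R_i^{-1}B_i^{\mathsf T}$ that are not constant on $\Theta$, and set
$$\alpha_i=\frac{d_i+2}{d_i+4}.$$

*Definition 1:* A *payoff-based strategy* of Player $i$ is a measurable rule that determines $u_i(t)$ from $t$, the paths of $x$ and $y$ on $[0,t]$, and possibly a private random seed. A *play* of this strategy is a solution of (1)–(2), on any filtered probability space, in which $u_i$ follows the rule and both inputs are progressively measurable and locally square integrable.

The opponent in a play may thus know $\theta$, the rule, the past noise and the current value of $u_i$.

*Definition 2:* A pair of payoff-based strategies is an *adaptive Nash equilibrium* if the following hold for every $\theta\in\Theta$ and every initial state.

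1) In their joint play, almost surely $J=J^*$ and
$$\limsup_{T\to\infty}\frac1T\int_0^T(|x|^2+|u_1|^2+|u_2|^2)\,dt<\infty.$$

2) In every play of the first strategy with $|x(T)|^2=o(T)$ a.s., we have $J\le J^*$ a.s. In every such play of the second strategy, $J\ge J^*$ a.s.

*Remark 1:* The setting differs from [1] in more than the observations. That paper permits indefinite $Q$ and $P$ and degenerate noise, and needs no compact set. It assumes controllability, which we do not. It restricts deviations by their average energy, whereas we restrict the growth of the state. Theorem 1 below needs neither restriction on the opponent.

We describe the design for Player 1 and write $d=d_1$, $\alpha=\alpha_1$. Player 2 applies the same design to the *mirrored game* $(A,B_2,B_1,D,-Q,R_2,R_1)$, whose payoff is $-y$ and whose stabilizing solution is $-P$. Positivity of $Q$ and $P$ is used only in the proof of Lemma 1, which covers both cases. The letters $c,C$ denote positive constants that depend only on $\Theta$ and may change from line to line.

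### B. Storage Functions

Define
$$H(x,q)=x^{\mathsf T}Qx+q^{\mathsf T}Ax-\tfrac14q^{\mathsf T}Nq,\qquad \mathcal HU=H(x,\nabla U)+\tfrac12\operatorname{tr}(D^{\mathsf T}\nabla^2U\,D).$$
Note that $H(x,2Xx)=x^{\mathsf T}\operatorname{Ric}(X)x$ for symmetric $X$. With $|v|_R^2=v^{\mathsf T}Rv$, completion of squares gives
$$\ell+q^{\mathsf T}(Ax+B_1u_1+B_2u_2)=H(x,q)+|u_1+M_1q|_{R_1}^2-|u_2-M_2q|_{R_2}^2.$$
Hence, for $U\in C^2$ and any $u_2$, the drift of $y+U(x)$ is at most
$$\mathcal HU(x)+|u_1+M_1\nabla U(x)|_{R_1}^2. \tag{3}$$

*Lemma 1:* For the original class, and also for the mirrored class, there are $a>0$, nonempty compact *cells* $\Theta_1,\dots,\Theta_K$ with union $\Theta$, symmetric matrices $\Pi_j$ and functions $V_j\in C^2$ such that, for $\theta\in\Theta_j$ and $E=\Pi_j-P(\theta)$:

1) $E\ge aI$, and $\operatorname{Ric}(P+sE)\le-asI$ for $0\le s\le1$;

2) $H(x,\nabla V_j(x))\le-a|x|^2$ for all $x$;

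3) $V_j(x)=x^{\mathsf T}\Pi_jx$ for $|x|\le1$, and $V_j(x)=x^{\mathsf T}\Pi_j^\infty x$ for large $|x|$, where $\Pi_j^\infty\ge aI$.

Every parameter satisfying A1) has a neighborhood such that $K=1$ suffices when $\Theta$ lies in it.

A *candidate* is a pair $(j,X)$ with $X\in P(\Theta_j)$. Given a candidate, a scale $\gamma>0$ and a target $z$ with $|z|\le1$, define
$$\begin{aligned}U(x)={}&x^{\mathsf T}Xx+\nu\log\Big(1+\gamma e^{x^{\mathsf T}(\Pi_j-X)x/\nu}\Big)-\gamma b\,e^{-\mu|x-z|^2}\\&+\big[\gamma^{-1}V_j(\sqrt\gamma\,x)-x^{\mathsf T}\Pi_jx\big].\end{aligned} \tag{4}$$
The Gaussian term is a barrier of Hopf's type. The logarithm and the bracket make all candidates of one cell agree at infinity, up to a bounded function.

*Lemma 2:* There are positive constants $\nu,b,\mu,C_1$, $a_1<a/2$ and $\gamma_0\le1/4$ such that, for $0<\gamma\le\gamma_0$ and $\theta\in\Theta_j$,
$$\mathcal HU\le J^*+\big(C_1\|X-P\|-a_1\gamma\big)(1+|x|^2)+C_1\gamma\,\mathbf 1_{\{|x-z|<1/4\}}. \tag{5}$$
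Moreover,
$$|\nabla U|\le C_1(1+|x|),\qquad |U-V_j|\le \frac{C_1}\gamma,\qquad \max_{|x|\le2}|U-x^{\mathsf T}Xx|\le C_1\gamma. \tag{6}$$

Put $\rho=a_1/(2C_1+2)$. Fix $0<\kappa\le1/(16C_1)$ with $\kappa\operatorname{diam}P(\Theta)\le\gamma_0$. By Lemma 1, we can fix $r\ge2$ such that
$$\mathcal HV_j(x)\le\min_\Theta J^*-a_1(1+|x|^2)\qquad(\theta\in\Theta_j,\ |x|\ge r). \tag{7}$$
For a failure probability $\beta\in(0,1/2]$, let
$$\Lambda(t)=\log\frac{t+2}\beta,\qquad \bar\varepsilon(t)=\Big(\frac{C_*\Lambda(t)}{t+2}\Big)^{1-\alpha},$$
where $C_*\ge1$ is fixed in Section III-A. Let $\varepsilon(t)$ be the largest of the numbers $\gamma_0,\gamma_0/2,\gamma_0/4,\dots$ that is strictly less than $\bar\varepsilon(t)$. This is a nonincreasing, right-continuous step function.

### C. Testing a Storage Function

An *account* $(U,\gamma,\lambda')$ consists of a function $U$, either of the form (4) or one of the $V_j$, a scale $\gamma$ and a level $\lambda'$. Accounts are numbered $i=1,2,\dots$ as they are opened, and only one is active at a time. The *balance* $G$ of an account starts at zero. It changes only while the account is active, according to
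$$dG=dy+dU(x)+\big(\rho\varepsilon(t)|x|^2-\lambda'\big)dt. \tag{8}$$
The player can compute $G$ from his observations.

The active account chooses the input as follows. Put $h=c_1\sqrt\gamma$ and $\eta=c_2\gamma^{1+d/2}$, with small constants $c_1,c_2$ fixed in Lemma 3. Let $\mathcal M\subset M_1(\Theta)$ be an $h$-net with $|\mathcal M|\le(C/h)^{nd}$. The account keeps a weight, initially $1$, for each $M\in\mathcal M$. Its active time is divided into rounds. Suppose a round starts at the state $\bar x$ with balance $\bar G$, and let $\bar q=\nabla U(\bar x)$.

1) Each $M$ recommends the input $-M\bar q$. Partition $\mathbb R^{m_1}$ into cubes of side $h(1+|\bar x|)$, and group the matrices whose recommendations lie in the same cube.

2) Select a group of largest total weight, and let $\pi$ be its share of the total weight. Hold $u_1$ at the recommendation of its first member.

3) End the round when $|x-\bar x|+|\nabla U(x)-\bar q|=h$, or $|G-\bar G|=1$, or the account ceases to be active. Multiply the weights in the selected group by $1-\eta(G-\bar G)/\pi$.

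Account $i$ is *refuted* when its balance reaches
$$\Gamma=\frac1\eta\log\frac{2i^2|\mathcal M|}\beta\le C\gamma^{-1-d/2}\log\frac{2i}{\beta\gamma}. \tag{9}$$

### D. The Main Results

The strategy $\sigma_1(\beta)$ keeps a list of cells, initially all of them, and a number $\lambda$, initially $\min_\Theta J^*$. It is built from three operations.

**Return with cell $j$.** If $|x|>r$, run an account $(V_j,\gamma_0,\lambda)$ until $|x|=r$. If it is refuted earlier, discard cell $j$ permanently and start a return with another remaining cell.

**Trial.** A trial starts with $|x|\le r$, a compact set $\mathcal C$ of candidates and the current value $\varepsilon$ of $\varepsilon(\cdot)$. Let $\Delta$ be the largest spectral-norm distance between the matrices of two candidates in $\mathcal C$.

*Case (i): $\kappa\Delta\le\varepsilon$.* Take any candidate in $\mathcal C$ and form $U$ with $\gamma=\varepsilon$ and $z=0$. Run the account $(U,\gamma,\lambda+C_1\varepsilon)$.

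*Case (ii): $\kappa\Delta>\varepsilon$.* Put $\gamma=\kappa\Delta$. Choose $(j,X),(j',X')\in\mathcal C$ and a unit vector $z'$ with $(X'-X)z'=\Delta z'$. Form $U$ from $(j,X)$ with target $0$, and $U'$ from $(j',X')$ with target $z'$. Open the accounts $(U,\gamma,\lambda)$ and $(U',\gamma,\lambda)$, and activate one whose target is farther than $1/4$ from the state. Whenever the state comes within $1/4$ of the active account's target, switch to the other account.

The trial ends when an account is refuted or $\varepsilon(\cdot)$ drops. If the account of a candidate is refuted, delete from $\mathcal C$ all candidates of the same cell at distance less than $\rho\gamma$ from it. In either event, perform a return with the cell of the account last active, and delete the candidates of any discarded cells.

**Search.** A search begun at time $t$ sets $\varepsilon=\varepsilon(t)$, lets $\mathcal C$ consist of all candidates of the remaining cells, and runs successive trials. If $\mathcal C$ is empty after a trial and its return, the search is *complete* and $\lambda$ is increased by $\rho\varepsilon$. Otherwise, if $\varepsilon(\cdot)$ has dropped below $\varepsilon$, the search is *abandoned*.

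The strategy begins with a return with cell $1$ and then runs one search after another. If no cell remains or $\lambda>\max_\Theta J^*$, it plays $u_1=0$ from then on. The arbitrary choices depend on countably many discrete histories and are fixed in advance, so the rule is deterministic and measurable. The mirrored design defines $\sigma_2(\beta)$.

*Remark 2:* By construction, $|u_1|\le C(1+|x|)$. Only finitely many accounts are opened in bounded time (Step 3 below), and rounds and switches cannot accumulate along continuous paths. Against a given input process, or against $\sigma_2(\beta)$, a unique play is therefore obtained by solving (1) round by round. Gronwall's inequality excludes explosion.

*Theorem 1:* Let A1) and A2) hold. For every $\theta\in\Theta$ and every play of $\sigma_1(\beta)$, with probability at least $1-\beta$, the following holds for all $T\ge0$:
$$\begin{aligned}&\operatorname{Reg}(T)+a|x(T)|^2+\rho\varepsilon(T)\int_0^T|x|^2dt\\&\qquad\le C\Big[(T+2)^\alpha\Lambda(T)^{1-\alpha}+\Lambda(T)+|x(0)|^2+\sum_{\tau<T}|x(\tau)|^2\Big].\end{aligned} \tag{10}$$
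Here $\tau$ ranges over the times at which a cell is discarded, and on this event there are at most $K-1$ such times in the entire play. In particular, on the same event,
$$\limsup_{T\to\infty}\frac{\operatorname{Reg}(T)}{T^\alpha(\log T)^{1-\alpha}}\le C,\qquad J\le J^*.$$
The same statements hold for $\sigma_2(\beta)$, with $-\operatorname{Reg}$, $\alpha_2$ and $J\ge J^*$.

*Remark 3:* If $K=1$, the sum in (10) is empty and the finite-time bound is uniform over all opponents. If $R_1^{-1}B_1^{\mathsf T}$ is known, then $d=0$ and the rate is $\sqrt{T\log T}$, even when $A,B_2,D,Q,R_2$ are unknown.

For the converse, let $d\ge1$ and $0<\delta\le1/4$. Let $\Theta^\delta$ consist of the games
$$dx=\Big[\big(\tfrac12|k|^2-2\big)x-k^{\mathsf T}u_1+v\Big]dt+dw,\qquad \ell=3x^2+|u_1|^2-|u_2|^2, \tag{11}$$
where $x\in\mathbb R$, $x(0)=0$, $u_1\in\mathbb R^d$ and $u_2=(v,v')\in\mathbb R^2$. The unknown vector $k\in\mathbb R^d$ satisfies $|k|\le\delta$. Each of these games satisfies A1) with $P=1$, $F=-1-|k|^2/2$ and $J^*=1$, and the class has $d_1=d$. By a *reaction* we mean a Borel feedback $u_2(t,x,u_1)$ with $|u_2|\le|x|+|u_1|$.

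*Theorem 2:* Let $\alpha=(d+2)/(d+4)$. There are $c,T_*>0$, depending only on $d$ and $\delta$, with the following property. Take any payoff-based strategy of Player 1, randomized or not, that has a play against every reaction in every game (11).

1) For each $T\ge T_*$, there are a game in $\Theta^\delta$ and a play against a reaction in which $\operatorname{Reg}(T)\ge cT^\alpha$ with probability at least $3/4$.

2) There are a game in $\Theta^\delta$ and a play against a reaction in which, with probability at least $3/4$, $\operatorname{Reg}(T)\ge cT^\alpha/\log T$ for all large $T$.

*Remark 4:* For small $\delta$, the class $\Theta^\delta$ has $K=1$. Theorems 1 and 2 then determine its minimax regret, at a fixed confidence level, up to the factor $(\log T)^{1-\alpha}$.

Finally, let $T_0=0$ and $T_l=2^{l^2}$ for $l\ge1$. Let $\sigma_i^*$ run a fresh copy of $\sigma_i(2^{-l-1})$ on each block $[T_l,T_{l+1})$.

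*Theorem 3:* Under A1) and A2), the pair $(\sigma_1^*,\sigma_2^*)$ is an adaptive Nash equilibrium. With $\bar\alpha=\max(\alpha_1,\alpha_2)$, its play satisfies
$$|\operatorname{Reg}(T)|+|x(T)|^2=O\big(T^{\bar\alpha}(\log T)^{1-\bar\alpha}\big)\quad\text{a.s.}$$

## III. PROOFS

Fix the true parameter. Call an account $(U,\gamma,\lambda')$ *valid* if
$$\mathcal HU(x)+\rho\varepsilon(t)|x|^2-\lambda'\le-\tfrac12a_1\gamma(1+|x|^2) \tag{12}$$
at all times after its opening and all states where the rules allow it to be active. Validity is determined by $\theta$ and the history at the opening time.

*Lemma 3:* For suitable $c_1,c_2>0$, all weights remain positive, and in every play the probability that some valid account is refuted is at most $\beta$.

### A. Proof of Theorem 1

We work on the event that no valid account is refuted.

*Step 1: The level stays below the value.* Fix $j^*$ with $\theta\in\Theta_{j^*}$. By (7) and $\rho\le a_1/2$, every return account of this cell is valid. Hence the cell is never discarded.

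Consider a search for which $J^*\le\lambda+\rho\varepsilon$. Suppose one of its trials uses a candidate $(j^*,X)$ with $\|X-P\|<\rho\gamma$. In Case (ii), the indicator in (5) vanishes while its account is active. In Case (i), that term is offset by the extra $C_1\varepsilon$ in the level. Since $\varepsilon\le\gamma$, the left side of (12) is at most
$$(C_1\rho+\rho-a_1)\gamma(1+|x|^2)=-\tfrac12a_1\gamma(1+|x|^2).$$
The account is thus valid. So $(j^*,P)$ is never deleted, and this search cannot be completed. Consequently $\lambda$ is increased only when $\lambda+\rho\varepsilon<J^*$, and
$$\lambda(t)\le J^*\quad\text{for all }t. \tag{13}$$
In particular, the default input $u_1=0$ is never invoked.

*Step 2: The cost of an account.* Let $j(t)$ be the cell in use just before time $t$, with $j(0)=1$. Define
$$\Phi(t)=y(t)+\int_0^t\big(\rho\varepsilon(s)|x|^2-\lambda(s)-C_1\varepsilon(s)\big)ds+V_{j(t)}(x(t)).$$
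Consider a trial begun at $t_0$, and a later time $t$ up to its end. Summing (8) over the active intervals gives
$$\begin{aligned}\Phi(t)-\Phi(t_0)\le{}&\sum_{\text{accounts}}G(t)+\sum_{\text{switches}}(U_{\rm new}-U_{\rm old})(x)\\&+(U_{\rm first}-V_{j(t_0)})(x(t_0))+(V_{j(t)}-U_{\rm last})(x(t)).\end{aligned}$$
Each balance is at most its threshold. The second line is at most $C/\gamma$, by (6) and $|x(t_0)|\le r$.

Switches occur only in Case (ii), and they alternate in direction. A switch from $U$ to $U'$ occurs at $|x|\le1/4$, where
$$U'-U\le\Delta/16+2C_1\gamma.$$
A switch back occurs at $|x-z'|\le1/4$. There $x^{\mathsf T}(X'-X)x\ge(1-\frac12-\frac1{16})\Delta$, so
$$U-U'\le-7\Delta/16+2C_1\gamma.$$
Two consecutive switches contribute at most $-3\Delta/8+4C_1\kappa\Delta<0$. The sum over all switches is therefore at most $C$, however many there are.

During a return account, $\Phi$ increases by at most its threshold. A further $C|x(\tau)|^2$ is added if the account follows a discard at time $\tau$. Call the right side of (9), with $C$ enlarged, the *charge* of the account. We have shown that
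$$\Phi(T)\le C|x(0)|^2+C\sum_{\tau<T}|x(\tau)|^2+S(T), \tag{14}$$
where $S(T)$ is the total charge of the accounts opened by time $T$.

*Step 3: The cost of a search.* Consider a search begun at time $t$, with $\varepsilon=\varepsilon(t)$. Fix $g>0$ and consider its trials of scale $\gamma\in(g/2,g]$. From the first such trial onward, the candidate matrices have diameter at most $g/\kappa$. Within each cell, the candidates refuted in these trials are $\rho g/2$-separated. A volume comparison in the space of symmetric matrices bounds their number by a constant independent of $g$. Every trial of the search except possibly the last ends in a refutation.

Each trial is followed by at most one return account, whose scale is $\gamma_0\ge\gamma$. The exceptions are the initial return and the returns following discards. There are at most $K$ of these in the whole play, and we charge them separately. Summing over dyadic $g$, the search has at most $C\log(2/\varepsilon)$ accounts, and their scales satisfy
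$$\sum\gamma^{-1-d/2}\le C\varepsilon^{-1-d/2}.$$

Each earlier complete search raised $\lambda$ by at least $\rho\varepsilon$, so there are at most $C/\varepsilon$ of them. At most one search is abandoned for each value of $\varepsilon(\cdot)$. Thus all account numbers in the present search satisfy $i\le C/\varepsilon^2$. These counts hold on every path.

Since $C_*\ge1$ and $1-\alpha\le1/2$, we have $\varepsilon\ge c(t+2)^{-1/2}$. Hence the logarithm in (9) is at most $C\Lambda(t)$, and the charge of the search is at most
$$C_2\,\varepsilon^{-1-d/2}\Lambda(t), \tag{15}$$
where $C_2$ does not depend on $C_*$. We now fix $C_*=\max(1,2^{2+d/2}C_2/\rho)$.

*Step 4: Summation.* If $\varepsilon=\varepsilon(t)<\gamma_0$, then $2\varepsilon\ge\bar\varepsilon(t)$. Because $(1-\alpha)(2+d/2)=1$, this gives
$$C_*\Lambda(t)\le(2\varepsilon)^{2+d/2}(t+2).$$
So (15) is at most $\rho\varepsilon(t+2)$. If the search is completed, it raises $\lambda$ by $\rho\varepsilon$ at a time later than $t$. By (13), the total charge of all such searches completed by $T$ is at most
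$$\int_{[0,T]}(t+2)\,d\lambda(t)\le\int_0^T\big(J^*-\lambda(t)\big)dt+C.$$
Thus these searches are paid for by the earlier underestimation of the value.

At most $C$ complete searches have $\varepsilon=\gamma_0$. Together with the exceptional return accounts, they cost at most $C\Lambda(T)$. By (15) and a geometric sum, the abandoned searches and the search in progress cost at most $C\varepsilon(T)^{-1-d/2}\Lambda(T)$. Hence
$$S(T)\le\int_0^T(J^*-\lambda)\,dt+C\varepsilon(T)^{-1-d/2}\Lambda(T).$$

Insert this in (14). The integrals of $\lambda$ cancel. Since $V_j(x)\ge a|x|^2-C$ and $\varepsilon(\cdot)$ is nonincreasing, the left side of (10) is at most
$$C_1\int_0^T\varepsilon\,dt+C\varepsilon(T)^{-1-d/2}\Lambda(T)+C|x(0)|^2+C\sum_{\tau<T}|x(\tau)|^2.$$
The bounds $\min(\gamma_0,\bar\varepsilon/2)\le\varepsilon\le\bar\varepsilon$ and the identity $(1-\alpha)(1+d/2)=\alpha$ give (10). The sum over all discard times is a finite random variable, which gives the asymptotic statements. The same proof applies to the mirrored game. ∎

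### B. Proof of Theorem 2

In this subsection $u=u_1$, and $\epsilon:[0,\infty)\to[0,1/8]$ is a nonincreasing function to be chosen.

*Step 1: The opponent.* If $|u|<|x|$, put $g_k=\frac12|u/x-k|^2$, which is less than $1$, and
$$v=x\big(1-(g_k-\epsilon)_+\big),\qquad v'=\sqrt{x^2-v^2}.$$
If $|u|\ge|x|$, put
$$v=\big(1-\tfrac12|k|^2\big)x+k^{\mathsf T}u,\qquad v'=\sqrt{(|x|+|u|/4)^2-v^2}.$$
Both roots are real, and these formulas define a reaction. The norm $|u_2|$, and hence $\ell$, is a function of $(x,u)$ that does not depend on $k$.

Let $f_k$ be the resulting drift in (11). For $|u|\ge|x|$ it equals $-x$. For $|u|<|x|$, substitution gives
$$f_k=x\big[-1-\tfrac12|u/x|^2+\min(g_k,\epsilon)\big].$$
Define a reference drift $f$ by replacing $\min(g_k,\epsilon)$ with $\epsilon$. It does not depend on $k$, and
$$-\tfrac32x^2\le xf\le-\tfrac78x^2,\qquad \ell+2xf\ge2\epsilon x^2. \tag{16}$$
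The last inequality is an equality for $|u|<|x|$. For $|u|\ge|x|$, its left side is $\frac{15}{16}|u|^2-\frac12|x||u|\ge\frac7{16}x^2$.

*Step 2: Change of measure.* Take a play against this reaction for $k=0$, and view it on the canonical space of the seed, $x$ and $y$. All the drifts above are bounded by $3|x|/2$. Gronwall's inequality gives $\max_{t\le T}|x|\le e^{3T/2}\max_{t\le T}|w|$, so Novikov's condition holds on short intervals. Girsanov's theorem [13, Sec. 3.5] yields laws $\mathbb P_k$ and $\mathbb P$ with drifts $f_k$ and $f$. The strategy and the equation for $y$ are unchanged, so $\mathbb P_k$ is a play of game $k$.

Let $\mathbb E$ denote expectation under $\mathbb P$. By (16) and Itô's formula, $\mathbb Ex(t)^2\le1$, and every moment of $x(t)$ is bounded uniformly in $t$ and in the strategy. On any finite horizon, the relative entropy of $\mathbb P$ with respect to $\mathbb P_k$ is at most
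$$I_k=\tfrac12\,\mathbb E\int_0^\infty(f-f_k)^2dt.$$
Now $|f-f_k|\le\epsilon|x|$, and the difference vanishes unless $|u|<|x|$ and $|u/x-k|^2<2\epsilon$. Averaging over $k$ uniform in the ball of radius $\delta$, we find a $k$ with
$$I_k\le2^{d/2}\delta^{-d}\int_0^\infty\epsilon(t)^{2+d/2}dt. \tag{17}$$
If the right side is at most $1/32$, Pinsker's inequality bounds the total variation distance between $\mathbb P$ and $\mathbb P_k$ by $1/8$ on every finite horizon. The same bound then holds on the infinite horizon.

*Step 3: Regret under the reference law.* Let $w$ be the driving Wiener process under $\mathbb P$, and put $Z_T=2\int_0^Tx\,dw-x(T)^2$. Itô's formula gives
$$\operatorname{Reg}(T)=\int_0^T(\ell+2xf)\,dt+Z_T,\qquad T+Z_T=-2\int_0^Txf\,dt\le3\int_0^Tx^2dt.$$
By (16),
$$\operatorname{Reg}(T)\ge\tfrac23T\epsilon(T)-2|Z_T|. \tag{18}$$
Also $x(t)^4\le6\int_0^tx^2ds+4\int_0^tx^3dw$. The moment bounds and Doob's inequality therefore give
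$$\mathbb E\max_{t\le T}Z_t^2\le CT\qquad(T\ge1). \tag{19}$$

For part 1), take $\epsilon=c_0T^{\alpha-1}$ on $[0,T]$ and zero afterwards. The integral in (17) equals $c_0^{2+d/2}$, so Step 2 applies for small $c_0$. Since $\alpha>1/2$, (18) and (19) give $\mathbb P(\operatorname{Reg}(T)\ge c_0T^\alpha/3)\ge7/8$ for $T\ge T_*$. The $\mathbb P_k$-probability of this event is at least $3/4$.

For part 2), take $\epsilon(t)=c_0(t+2)^{\alpha-1}/\log(t+2)$. The integral in (17) is finite and tends to zero with $c_0$. By (19) and the Borel–Cantelli lemma along dyadic times, $Z_T=O(\sqrt T\log T)$ holds $\mathbb P$-a.s. By (18), the event in part 2) has $\mathbb P$-probability one when $c=c_0/3$. Step 2 finishes the proof. ∎

### C. Proof of Theorem 3

Apply Theorem 1 in each block, conditionally on the past. The failure probabilities are summable. Hence, almost surely, a player who uses $\sigma_i^*$ has the bound (10) in all sufficiently late blocks.

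Put $\psi(t)=t^{\bar\alpha}(\log t)^{1-\bar\alpha}$. For $t\in[T_l,T_{l+1}]$ and $l\ge1$, we have $l\le C\log t$. So the first two terms on the right of (10), evaluated at the elapsed time $t-T_l$, are at most $C\psi(t)$.

Suppose first that both players follow their strategies. The player with exponent $\bar\alpha$ has $\varepsilon(t-T_l)\ge c\psi(t)/t$. Adding the two versions of (10) cancels the regret and gives
$$|x(t)|^2+\frac{\psi(t)}t\int_{T_l}^t|x|^2ds\le C\Big[\psi(t)+|x(T_l)|^2+\sum_{T_l\le\tau<t}|x(\tau)|^2\Big]. \tag{20}$$
The sum runs over the discard times of both players in the block, and their number is bounded independently of $l$. Apply (20) at these times in increasing order. Since $\psi$ is increasing, this removes the sum at the price of a larger constant $C$. In particular,
$$|x(T_{l+1})|^2\le C\big[\psi(T_{l+1})+|x(T_l)|^2\big].$$
As $\psi(T_l)/\psi(T_{l+1})\to0$, it follows that $|x(T_l)|^2=O(\psi(T_l))$. Then (20) and (10) yield, for $t\in[T_l,T_{l+1}]$,
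$$|x(t)|^2=O(\psi(t)),\qquad \int_{T_l}^t|x|^2ds=O(t),\qquad |\operatorname{Reg}(t)-\operatorname{Reg}(T_l)|=O(\psi(t)).$$
The block endpoints grow at least geometrically, and the early blocks contribute a finite amount. Summing over blocks and using $|u_i|\le C(1+|x|)$ proves the stated rate and part 1) of Definition 2.

Now let Player 2 deviate, with $|x(T)|^2=o(T)$. For $t$ in a late block, (10) gives
$$\operatorname{Reg}(t)-\operatorname{Reg}(T_l)\le C\psi(t)+CK\max_{s\le t}|x(s)|^2=o(t).$$
Summing over blocks gives $J\le J^*$. The mirrored argument gives $J\ge J^*$ when Player 1 deviates. ∎

## IV. CONCLUSIONS

On compact classes satisfying A1), the state and the payoff carry enough information to secure the value with high probability and to sustain an adaptive Nash equilibrium. Identification is neither needed nor always possible. Indeed, with $\epsilon\equiv0$ in Section III-B, all the games (11) produce the same observations whatever Player 1 does. The worst-case regret exponent is $(d+2)/(d+4)$ for every $d\ge1$.

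Several questions remain open. Our constants may grow exponentially with the dimensions, and no computational efficiency is claimed. We do not know whether compactness, nondegeneracy of the noise or the logarithmic factor can be removed. The lower bound uses an opponent who sees the learner's input and has one input that affects only the payoff. The optimal rate against weaker opponents may be smaller.

## APPENDIX

*Proof of Lemma 1:* Fix a parameter $\theta_0$, and let $Y>0$ solve $F^{\mathsf T}Y+YF=-I$. In either the original or the mirrored game,
$$\operatorname{Ric}(P+X)=F^{\mathsf T}X+XF-XNX. \tag{21}$$
Take $\Pi=P+\sigma Y$ with $\sigma>0$ small. Then $E=\Pi-P$ satisfies
$$E>0,\qquad F^{\mathsf T}E+EF+\|ENE\|I<0.$$
With $\Pi$ fixed, these inequalities persist for parameters near $\theta_0$. By (21), they give property 1).

We claim that $\Pi$ can be joined to a positive definite matrix by a path in the open set $\{X:\operatorname{Ric}(X)<0\}$. In the original game, the constant path works. The Riccati map of the mirrored game is $X\mapsto-\operatorname{Ric}(-X)$. For that game we must therefore join $P-\sigma Y$ to a negative definite matrix within $\{\operatorname{Ric}>0\}$, where all symbols now refer to the original game.

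Put $Z=P^{-1}YP^{-1}$ and $W_t=P^{-1}+tZ$. The Riccati equation gives $A+P^{-1}Q=-P^{-1}F^{\mathsf T}P$. Hence, for $t>0$,
$$W_t\operatorname{Ric}(W_t^{-1})W_t=W_tA^{\mathsf T}+AW_t+W_tQW_t-N=tP^{-2}+t^2ZQZ>0.$$
We have $W_\sigma^{-1}=P-\sigma Y+O(\sigma^2)$. By (21), $\operatorname{Ric}=\sigma I+O(\sigma^2)>0$ on the segment from $P-\sigma Y$ to $W_\sigma^{-1}$. Follow this segment, and then the curve $W_t^{-1}$, which tends to $0$ as $t\to\infty$. Since $\operatorname{Ric}(0)=Q>0$, the path continues to a small negative multiple of $I$. This proves the claim.

In either case, smooth the path and write it as $\Pi(t)$, $t\in\mathbb R$, with $\Pi(t)=\Pi$ for $t\le0$ and $\Pi(t)=\Pi^\infty>0$ for $t\ge1$. Set
$$V(x)=x^{\mathsf T}\Pi(\zeta\log|x|)x,\qquad V(0)=0.$$
Property 3) holds, and $\nabla V=2\Pi(\zeta\log|x|)x+O(\zeta|x|)$. The Riccati map is uniformly negative definite along the path, so property 2) holds at $\theta_0$ for small $\zeta>0$. It persists nearby because $|\nabla V|\le C|x|$. Finally, cover $\Theta$ by finitely many closed neighborhoods of this kind, intersect them with $\Theta$, and take the smallest $a$. ∎

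*Proof of Lemma 2:* Write $\hat E=\Pi_j-X\ge aI$, $\phi=-be^{-\mu|x-z|^2}$ and $V^\gamma(x)=\gamma^{-1}V_j(\sqrt\gamma x)$. Put
$$s=\frac{\gamma e^{x^{\mathsf T}\hat Ex/\nu}}{1+\gamma e^{x^{\mathsf T}\hat Ex/\nu}}\in[\gamma/2,1),\qquad X_s=X+s\hat E=P+sE+(1-s)(X-P).$$

First let $|x|^2\le1/\gamma$. The bracket in (4) vanishes there, and direct differentiation gives
$$\begin{aligned}\mathcal HU={}&x^{\mathsf T}\operatorname{Ric}(X_s)x+\operatorname{tr}(D^{\mathsf T}X_sD)+\tfrac2\nu s(1-s)|D^{\mathsf T}\hat Ex|^2\\&+\gamma\Big[\nabla\phi^{\mathsf T}(A-NX_s)x+\tfrac12\operatorname{tr}(D^{\mathsf T}\nabla^2\phi\,D)\Big]-\tfrac14\gamma^2\nabla\phi^{\mathsf T}N\nabla\phi.\end{aligned} \tag{22}$$
Fix $\nu$ large. By Lemma 1, the first line is at most
$$J^*+C\|X-P\|(1+|x|^2)+s\big(C-\tfrac a2|x|^2\big).$$
We have $s\ge\gamma/2$ everywhere, and $s\le C\gamma$ on each fixed ball. So there are constants $r_0,C_3$ with
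$$s\big(C-\tfrac a2|x|^2\big)\le-\tfrac a8\gamma(1+|x|^2)+C_3\gamma\,\mathbf 1_{\{|x|\le r_0\}}.$$

Since $DD^{\mathsf T}\ge cI$, the bracket in (22) is at most
$$be^{-\mu|x-z|^2}\big(C\mu|x-z||x|+C\mu-c\mu^2|x-z|^2\big),$$
with $c,C$ independent of $b$ and $\mu$. If $|x-z|\ge1/4$, then $|x|\le5|x-z|$. We can therefore fix $\mu$ so that the last factor is at most $-1$ at all such $x$. Take $b=C_3e^{\mu(r_0+1)^2}$. For $|x-z|\ge1/4$, the bracket term then cancels the term containing $C_3$. For $|x-z|<1/4$, these two terms together are at most $C\gamma$. The last term of (22) is at most $a\gamma/16$ when $\gamma_0$ is small. This proves (5) in the present region, with $a_1=a/16$.

Next let $|x|^2>1/\gamma$. For small $\gamma_0$, we have $1-s\le\gamma^{-1}e^{-a/(\nu\gamma)}\le\gamma$. Consequently
$$\nabla U=\nabla V^\gamma+O(\gamma|x|),\qquad \|\nabla^2U\|\le C(1+\gamma|x|^2).$$
Lemma 1 and the homogeneity of $H$ give $H(x,\nabla V^\gamma)\le-a|x|^2$. As $1<\gamma|x|^2$, we obtain $\mathcal HU-J^*\le(C\gamma-a)|x|^2$. This implies (5) for small $\gamma_0$.

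The first and third bounds in (6) follow directly from (4). For the second, note that
$$U-V^\gamma=\nu\log\big(\gamma+e^{-x^{\mathsf T}\hat Ex/\nu}\big)+\gamma\phi$$
is bounded in absolute value by $C\log(2/\gamma)$. Both $V^\gamma$ and $V_j$ are within $C/\gamma$ of $x^{\mathsf T}\Pi_j^\infty x$. ∎

*Proof of Lemma 3:* Take $c_1\le1$. The recommendations in a round are bounded by $C(1+|\bar x|)$ and differ in at most $d$ coordinates. There are thus at most $Ch^{-d}$ groups, and
$$\zeta:=\eta/\pi\le Cc_2c_1^{-d}\gamma. \tag{23}$$
We shall take $c_2$ so small that $\zeta\le1/2$, which keeps the weights positive.

Extend the weights continuously through each round by applying the update formula to the current balance. During a round, the total weight is multiplied by exactly $1-\eta(G-\bar G)\le e^{-\eta(G-\bar G)}$. Hence the total weight is always at most $|\mathcal M|e^{-\eta G}$.

Condition on the history at the opening of account $i$, and suppose it is valid. Choose $M^*\in\mathcal M$ within $h$ of $M_1(\theta)$, and let $\omega$ be its weight. This weight changes only in rounds where $M^*$ belongs to the selected group. In such a round,
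$$|u_1+M_1\nabla U(x)|\le|u_1+M^*\bar q|+h|\bar q|+\|M_1\|h\le Ch(1+|x|).$$
Fix $c_1$ small. By (3) and (12), the drift of $G$ in this round is at most $-\frac14a_1\gamma(1+|x|^2)$. Also $d\langle G\rangle\le C(1+|x|^2)\,dt$.

During the round, $1/\omega$ is multiplied by $\chi=(1-\zeta(G-\bar G))^{-1}\le2$. Itô's formula gives
$$d\chi=\zeta\chi^2\big(dG+\zeta\chi\,d\langle G\rangle\big).$$
By (23), this has nonpositive drift when $c_2$ is small enough. Thus $1/\omega$ is a positive continuous local supermartingale starting at $1$.

If the account is refuted, then $\omega\le|\mathcal M|e^{-\eta\Gamma}=\beta/(2i^2)$ at that time. By the maximal inequality for positive supermartingales, this has probability at most $\beta/(2i^2)$. The sum over $i$ is less than $\beta$. ∎

## REFERENCES

[1] N. Liu and L. Guo, "Stochastic adaptive linear quadratic differential games," arXiv:2204.08869, 2022.

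[2] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[3] T. E. Duncan, L. Guo, and B. Pasik-Duncan, "Adaptive continuous-time linear quadratic Gaussian control," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[4] S. Wang, W. Sun, and A. A. Malikopoulos, "An online learning approach for two-player zero-sum linear quadratic games," arXiv:2604.02619, 2026.

[5] D. Chu, X. Gao, and Y. Zhang, "Learning under opponent unawareness in linear-quadratic stochastic games," arXiv:2608.08268, 2026.

[6] Y. Tian, Y. Wang, T. Yu, and S. Sra, "Online learning in unknown Markov games," in *Proc. ICML*, 2021.

[7] J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang, "Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games," arXiv:2611.01649, 2026.

[8] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, 1997.

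[9] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire, "Contextual decision processes with low Bellman rank are PAC-learnable," in *Proc. ICML*, 2017.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[11] A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang, "Contextual bandits with continuous actions: Smoothing, zooming, and adapting," *J. Mach. Learn. Res.*, vol. 21, 2020.

[12] R. Kleinberg, "Nearly tight bounds for the continuum-armed bandit problem," in *Proc. NIPS*, 2004.

[13] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
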